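# Leakage Index: The Round Complexity of Data Leakage in Vertical Federated Learning with a Fixed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, the server knows which samples make up each batch. The CAFE attack of Jin et al. uses this knowledge to separate the gradients of $N$ samples through a linear system, which requires at least $N$ rounds. We determine how far this number can be lowered for general architectures. As in CAFE's theorems, the model is fixed, gradients are exact, and the loss is a sum over samples.

For any model whose per-sample gradient is analytic on an open set of full measure, we define a *leakage index* $\Lambda\le N$ from the per-sample Jacobians. For almost every dataset, fewer than $\Lambda$ rounds leave a continuum of possible per-sample gradients, even if the server chooses the batches adaptively. Conversely, under an aperiodicity condition,
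$$(1+\varepsilon)\Lambda+O\big(\varepsilon^{-2}(N/K)\log(NP)\big)$$
random batches of size $K\le N/2$ determine all per-sample gradients with high probability, among datasets outside a fixed null set. Here $P$ is the number of parameters. The condition holds for squared-loss regression and for nondegenerate fully connected classifiers. The recovery guarantee is information-theoretic, and we make no claim about running time.

## 1 Introduction

In vertical federated learning (VFL), several workers hold different features of the same $N$ samples. They must agree on the batch in every round, so the coordinating server learns the batch indices along with the aggregated gradient.

Jin, Chen, Hsu, Yu and Chen [1] turned this into an attack called CAFE. For a fixed model, they prove that it recovers the backpropagated gradients at the first fully connected (FC) layer. It also recovers the inputs to that layer, provided the layer has more than $N$ outputs and the backpropagated gradients are linearly independent. The first step solves one linear equation per round in $N$ unknown vectors, so it needs at least $N$ rounds.

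This leaves open how many rounds suffice for the best attack. A natural guess is $Nk/P$, since a sample has $k$ coordinates and a round reveals $P$ numbers. The guess can be wrong by an arbitrarily large factor. We show that it becomes correct, up to a coupon-collector term, once unknowns and equations are counted inside every subspace of the gradient space.

Our contributions follow. Unless stated otherwise, they concern a fixed model, exact gradients and almost every dataset.

**C1)** We define the leakage index $\Lambda$ and prove that no attack recovers all per-sample gradients in fewer than $\Lambda$ rounds, whatever batches it requests (Theorem 1).

**C2)** For aperiodic samples, ordinary random batches match this bound up to a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2}(N/K)\log(NP))$ when $K\le N/2$ (Theorem 3). When $\Lambda$ dominates $(N/K)\log(NP)$, the round complexity is therefore $(1+o(1))\Lambda$.

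**C3)** Without assuming aperiodicity, we determine how many degrees of freedom remain locally hidden after $T$ random rounds, up to the same change in $T$ (Theorem 3).

**C4)** We bound $\Lambda$ for networks with FC layers (Theorem 4). For a nondegenerate $d_1\times d_2$ layer with inputs and backpropagated gradients in general position, about $N/d_1+N/d_2$ rounds plus the additive term determine everything that CAFE's theorems recover, at any width. In the other direction, one worker that maps several features linearly to a single output forces $N$ rounds whenever its backpropagated gradients are nonzero.

## 2 Related Work

**Leakage from gradients.** Gradient matching was introduced in [2]. R-GAP [3] assesses an architecture by counting constraints layer by layer, and observes that rank deficiency makes different inputs indistinguishable. Wang, Lee and Lei [4] prove recovery from one gradient of a wide network with chosen weights. SPEAR [5] and the peeling attack of [6] recover a batch exactly from an FC layer followed by ReLU. The multi-round attack of [7] crafts the model parameters. For reconstruction from trained weights, [8] points out that having more equations than unknowns does not guarantee identifiability.

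The closest work is CAFE [1], together with attacks on multi-round secure aggregation [9, 10]. These separate the contributions by inverting the participation matrix. For a single FC layer, the problem is also related to tensor decomposition with one known factor [11]. We know of no earlier matching bounds on the number of rounds for general architectures.

| Result | Models | Rounds | Efficient algorithm | Matching lower bound |
|---|---|---|---|---|
| CAFE, Steps I–II [1] | FC layer wider than $N$ | at least $N$ | Yes | No |
| Linear disaggregation with known indices [9, 10] | any | at least $N$ | Yes | for unstructured vectors |
| This paper | analytic a.e., aperiodic samples | $(1+\varepsilon)\Lambda$ + additive term | not claimed | for a.e. dataset |

**Structured recovery.** For *generic* linear measurements of an algebraic variety, the dimension plus one suffices for generic identifiability [12]. Batch sums apply the same $0/1$ weights to every coordinate, so that count does not apply. Our linearized problem is the fusion frame model of [13, 14]. There the subspaces are known, and the bounds for random measurements use dense weights and a coherence parameter. Here the subspaces depend on the unknown data, and the weights may be very sparse.

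**Techniques we borrow.** Subspace ratios like $\Lambda$ appear in matroid partition [15], in the Brascamp–Lieb finiteness criterion [16], and in distributed source coding with a common linear code [17]. Lemma 1 is a known type of scaling result [16, 18, 19], which we prove with a regularized potential like that of [20]. Bounding operator-valued moments by scalar ones follows [21, 22]. Our use of distinct rounds is modeled on self-avoiding walks [23]. Deducing uniqueness from tangent spaces is standard in tensor identifiability [24].

## 3 The Round Complexity of Data Leakage

### 3.1 Preliminaries

**Data and gradients.** A sample $z=(x,y)$ lies in a space $\mathcal Z$, a finite disjoint union of open subsets of $\mathbb R^k$. There is one piece per class, and real-valued labels count among the $k$ coordinates. A dataset is $\mathcal D=(z_1,\dots,z_N)\in\mathcal Z^N$, with $N\ge4$. "Almost every" refers to Lebesgue measure.

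The parameters $\Theta$ are fixed and known to the server. The per-sample gradient is $g(z)=\nabla_\Theta\mathcal L(\Theta,z)\in\mathbb R^P$. One may also take $g$ to be the gradient of some of the layers only.

We assume throughout that $g$ is real analytic on an open set $\mathcal Z_0$ of full measure. This covers networks built from analytic operations, ReLU and max-pooling, because an analytic function on a connected open set vanishes either identically or on a null set. For the same reason, we may shrink $\mathcal Z_0$ so that $dg$ has locally constant rank on it. Put
$$E(z)=\operatorname{im}dg(z),\qquad E_n=E(z_n),\qquad G(\mathcal D)=(g(z_1),\dots,g(z_N)).$$

**Batch indices.** In round $t$ the server selects $s^t\in\{0,1\}^N$ and observes $\sum_n s^t[n]\,g(z_n)$. The *schedule* $S$ has rows $s^1,\dots,s^T$. Write
$$M_S(u_1,\dots,u_N)=\Big(\sum_n s^t[n]\,u_n\Big)_{t\le T},\qquad F_S=M_S\circ G .$$
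We call $F_S(\mathcal D)$ the *transcript*. A *random schedule* has independent rows, each uniform among the vectors with $K$ ones, where $1\le K<N$. This is the sampling rule of [1]. Set
$$\kappa=\frac{N(N-1)}{K(N-K)} .$$
Then $\kappa\ge3$, and $\kappa\le 2N/K$ when $K\le N/2$.

**Goal of the attacker.** The attacker wants $G(\mathcal D)$, which is all that any schedule can reveal. Consider an FC layer with bias that is applied once per sample. Let $h\in\mathbb R^{d_1}$ be its input, and let $v\in\mathbb R^{d_2}$ be the gradient of the loss with respect to its output. Its block of $g$ is $\tilde hv^\top$, where $\tilde h=(h,1)$. So $g(z)$ reveals $v$, and also $h$ when $v\ne0$. These are the two quantities in CAFE's theorems. If the layer acts on the raw features, then $h=x$.

### 3.2 Why does counting parameters fail?

Fix a subspace $W\subseteq\mathbb R^P$, and consider perturbations of the data that move each per-sample gradient within $W$, to first order. They have $\sum_n\dim(E_n\cap W)$ degrees of freedom. Each round imposes at most $\dim W$ constraints on them, however large $P$ is. This suggests defining the **leakage index** and the **deficiency** by
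$$\Lambda=\max_{W\ne0}\frac{\sum_n\dim(E_n\cap W)}{\dim W},\qquad \Phi(\lambda)=\max_W\Big\{\sum_n\dim(E_n\cap W)-\lambda\dim W\Big\}.$$
Both make sense for any family of $N$ subspaces. We have $\Lambda\le N$ and $\Phi\ge0$, and $\Phi(\lambda)=0$ exactly when $\lambda\ge\Lambda$. The parameter count uses only $W=\mathbb R^P$.

Let $r(S)$ be the dimension of the kernel of $M_S$ on $E_1\times\dots\times E_N$.

**Theorem 1.** *For almost every $\mathcal D$ and every schedule $S$ with $T$ rounds, the following holds. As $\mathcal D'$ ranges over the datasets in a suitable neighborhood of $\mathcal D$ with the same transcript, $G(\mathcal D')$ ranges over a manifold of dimension $r(S)\ge\Phi(T)$.*

*Suppose that $\mathcal D$ is drawn from a density. For any measurable attack, possibly randomized and adaptive, the probability that it outputs $G(\mathcal D)$ using a schedule with $r(S)>0$ is zero. In particular, it almost surely fails whenever $T<\Lambda$.*

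The proof is in Appendix A. Our main task is to show that this obstruction is essentially the only one.

### 3.3 Random batches attain the lower bound

The argument has three steps.

**Step I: Balance the tangent spaces.** Neither $\Lambda$ nor $r(S)$ changes when one invertible linear map is applied to all the $E_n$. So we may choose convenient coordinates.

**Lemma 1.** *If subspaces $E_1,\dots,E_N$ have index $\Lambda<\lambda$, then after an invertible linear change of coordinates their orthogonal projections satisfy $\sum_nQ_n\preceq\lambda I$. Conversely, $\sum_nQ_n\preceq\lambda I$ implies $\Lambda\le\lambda$.*

The proof is in Appendix B.

**Step II: Separate the tangent spaces.** The next theorem is the core of the paper. It requires no incoherence or genericity, and its leading constant is optimal.

**Theorem 2.** *Let $E_1,\dots,E_N\subseteq\mathbb R^P$ be arbitrary subspaces with index $\Lambda$, and let $\varepsilon,\delta\in(0,1]$. If*
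$$T\ge(1+\varepsilon)\Lambda+460\,\varepsilon^{-2}\kappa\log(2NP/\delta),$$
*then a random schedule has $r(S)=0$ with probability at least $1-\delta$.*

To prove it, we attach to each round a mean-zero matrix that fixes every perturbation invisible in that round. We then average the products of these matrices over sequences of $\ell$ distinct rounds. The average fixes every perturbation invisible in all rounds, yet its expected squared norm decays roughly like $(\Lambda/T)^\ell$. Appendix C gives the details.

**Step III: Recover the gradients.** Theorem 2 excludes nearby datasets with the same transcript and different gradients. To exclude distant ones, we show that the transcript determines each $E_n$ separately. The only ambiguity left is a translation between two pieces of the image of $g$.

Call $c\in\mathbb R^P$ a *period* at $z\in\mathcal Z_0$ if some analytic map $\phi$ from a neighborhood of $z$ into $\mathcal Z_0$ satisfies
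$$g\circ\phi=g+c,\qquad E(\phi(z))=E(z).$$
Call $z$ **aperiodic** if every period at $z$ lies in $E(z)$. For $\varepsilon,\delta\in(0,1]$, put
$$\Delta=500\,\varepsilon^{-2}\kappa\log(2N^2P/\delta).$$

**Theorem 3.** *There is a null set $\mathcal N\subset\mathcal Z^N$, depending only on $g$ and $N$, such that the following hold for every $\mathcal D\notin\mathcal N$ and a random schedule with $T$ rounds.*

*(a) If $\lambda\ge0$ is an integer and $T\ge(1+\varepsilon)\lambda+\Delta$, then with probability at least $1-\delta$,*
$$\Phi(T)\le r(S)\le\Phi(\lambda).$$

*(b) Suppose that all samples of $\mathcal D$ are aperiodic and $T\ge(1+\varepsilon)\Lambda+\Delta$. Then with probability at least $1-\delta$, every $\mathcal D'\notin\mathcal N$ with the same transcript satisfies $G(\mathcal D')=G(\mathcal D)$.*

The proof is in Appendix D. When the data are drawn from a density, a draw from the posterior avoids $\mathcal N$ almost surely. Posterior sampling is therefore an attack that achieves (b).

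Aperiodicity holds in standard models. Call an FC layer with bias *nondegenerate* at $z$ if
$$v(z)\ne0,\qquad \operatorname{rank}dh(z)\ge2,\qquad \operatorname{im}dv(z)\not\subseteq\mathbb Rv(z).$$

**Lemma 2.**

*(a) With squared loss and real-valued labels, every $z\in\mathcal Z_0$ is aperiodic, for any architecture.*

*(b) If an FC layer is nondegenerate at $z$, then its block of every period at $z$ is zero.*

*(c) Consider the full gradient of a fully connected ReLU network with biases, softmax cross-entropy loss and $C\ge3$ classes. Almost every sample at which the Jacobian of the logits with respect to $x$ has rank $C$ is aperiodic.*

The proof is in Appendix E.

### 3.4 Tightness and consequences for defense

**The additive term is needed.** Let $K\le N/2$ and $T\le (N/4K)\log N$. Each sample is missed by a random schedule with probability $(1-K/N)^T\ge N^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some sample is missed with probability at least $1-N^{-1/2}$. If all $E_n\neq0$, this gives $r(S)>0$. So for aperiodic samples with $E_n\ne0$ and $P\le N^{O(1)}$, the number of random rounds needed is
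$$\Theta\big(\Lambda+(N/K)\log N\big)\qquad\text{for every }K\le N/2 .$$

**Aperiodicity cannot be dropped.** Suppose $g(z)$ is just a uniform binary label. Then $\Lambda=0$, and $\Delta=O(\log N)$ for $K=N/2$ and constant $\varepsilon,\delta$. But a round reveals at most $\log_2(K+1)$ bits, so recovery needs $\Omega(N/\log N)$ rounds.

**Controlling the batches offers little protection.** One might try to stop CAFE by drawing batches from a public source of randomness, so that the server cannot choose them. For aperiodic samples, Theorems 1 and 3 show that this delays full identifiability by at most $\varepsilon\Lambda+\Delta$ rounds, up to rounding. This bound decreases as $K$ grows to $N/2$.

**The index can be audited.** Fix an integer $1\le\lambda\le N$, and let $\mathcal A$ be the space of maps $M_S$ on $\prod_nE_n$ with $S\in\mathbb R^{\lambda\times N}$. The images of a subspace $U$ under $\mathcal A$ span $W^\lambda$, where $W$ is spanned by all components of vectors in $U$. Also $U\subseteq\prod_n(E_n\cap W)$. Hence $\Phi(\lambda)=\max_U(\dim U-\dim\mathcal AU)$. For a rational matrix space, this maximum is computable in deterministic polynomial time [25]. So $\lceil\Lambda\rceil$ can be computed in polynomial time from rational Jacobians.

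## 4 Examples

For nonzero vectors $w_1,\dots,w_N\in\mathbb R^d$, let $\Lambda(w)$ be the index of the lines they span:
$$\Lambda(w)=\max_{W\ne0}\frac{\#\{n:w_n\in W\}}{\dim W}.$$
It is at least $N/d$, and it equals $\max\{1,N/d\}$ for vectors in linear general position.

**Theorem 4.** *Let all samples lie in $\mathcal Z_0$. Suppose $g$ includes the block of a $d_1\times d_2$ FC layer with bias, and that $v_n\ne0$ for all $n$.*

*(a) If $g$ consists of this block only, or if the labels are discrete and $dh$ is injective at every sample, then $\Lambda\le\Lambda(\tilde h)+\Lambda(v)$.*

*(b) Suppose the input of the layer is a group of $d_1>d_2$ raw features that enter the model nowhere else. Then $\Lambda\ge\Lambda(v)\ge N/d_2$.*

*(c) For the first layer of a fully connected ReLU network of any depth, with one output, squared loss and $d_1>d_2$, we have $\Lambda=\Lambda(v)$ for almost every such dataset.*

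*(d) In the setting of (b), let the server also choose new parameters adaptively in every round. If $Td_2<\min\{N,d_1\}$, then a line segment of datasets through $\mathcal D$ produces the same transcript.*

The proof is in Appendix F.

**(i) CAFE's guarantee at any width.** Take $g$ to be the block of one FC layer, and suppose the layer is nondegenerate at every sample. By Lemma 2(b), Theorem 3(b) and Theorem 4(a), all $h_n$ and $v_n$ are determined after
$$(1+\varepsilon)\big(\Lambda(\tilde h)+\Lambda(v)\big)+\Delta$$
random rounds, in the sense of Theorem 3(b). In general position this is at most $(1+\varepsilon)(N/d_1+N/d_2+2)+\Delta$. The condition $N<d_2$ of [1] is not needed.

**(ii) Depth does not help the attacker.** Consider a classifier whose first layer is FC with $d_2<d_1<N$. If the $\tilde h_n$ and the $v_n$ are in general position, then
$$N/d_2\le\Lambda\le N/d_2+N/d_1 ,$$
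whatever layers follow.

**(iii) A case where $N$ rounds are optimal.** Suppose one worker maps two or more features to a single number by an affine map, and all $v_n\ne0$. Then $\Lambda=N$. Enlarging the rest of the model sends the parameter count $Nk/P$ to zero, but no attack recovers all per-sample gradients in fewer than $N$ rounds.

## 5 Conclusions

For a fixed model and aperiodic samples, the leakage index determines when aggregated gradients identify all per-sample gradients. The bound holds dataset by dataset, and its leading constant is exact once $\Lambda$ dominates the coupon-collector term. Random batches then leak as quickly as adaptively chosen ones.

Our recovery guarantee assumes exact gradients and gives no efficient algorithm. The lower bound excludes full recovery but does not prevent individual samples from leaking earlier. The constant in $\Delta$ is not optimized and is too large to be informative at the experimental scale of [1]. Sharp bounds for a model that keeps training, or for losses that couple the samples of a batch, are not addressed here.

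# Supplementary Material

## A Proof of Theorem 1

Call $\mathcal D\in\mathcal Z_0^N$ *regular* if every $F_S$ has constant rank near $\mathcal D$. The rank of $F_S$ depends only on the set of rows of $S$, so there are finitely many conditions. By analyticity, the regular datasets form an open set of full measure.

Let $\mathcal D$ be regular. By the constant rank theorem, $G$ maps a small neighborhood of $\mathcal D$ submersively onto a manifold $\mathcal M$, whose tangent space at $G(\mathcal D)$ is $\prod_nE_n$. The restriction of $M_S$ to $\mathcal M$ has constant rank, so its level sets are manifolds of dimension $r(S)$. For every $W$, the map $M_S$ sends $\prod_n(E_n\cap W)$ into the $T$-fold product of $W$. Hence $r(S)\ge\Phi(T)$.

Now fix the coins of the attack and a schedule $S$. On datasets that lead the attack to use $S$, its output is $\psi(F_S(\mathcal D))$ for a measurable function $\psi$. The set $\{u\in\mathcal M:u=\psi(M_Su)\}$ meets each level set of $M_S$ in at most one point. If $r(S)>0$, it is null in $\mathcal M$ by Fubini's theorem, and its preimage under the submersion $G$ is null. Take the union over countably many neighborhoods and schedules, and then average over the coins. ∎

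## B Proof of Lemma 1

For the converse statement, let $Q_W$ be the orthogonal projection onto $W$. Then
$$\sum_n\dim(E_n\cap W)\le\sum_n\operatorname{tr}(Q_nQ_W)\le\lambda\dim W .$$

For the main statement, discard the zero subspaces and let the columns of $J_n$ be a basis of $E_n$. On positive definite matrices, define
$$f(A)=\sum_n\log\det(J_n^\top AJ_n)-\lambda\log\det A+\operatorname{tr}A .$$

We first show that $f$ attains its infimum. Take a minimizing sequence, with eigenvalues $\sigma_1\le\dots\le\sigma_P$. Pass to a subsequence whose orthonormal eigenbases converge. Let $W_j$ be spanned by the first $j$ vectors of the limit basis, and let
$$I_n=\{j:E_n\cap W_j\ne E_n\cap W_{j-1}\}.$$
Then $|I_n|=\dim E_n$. In the limit basis, the last nonzero coordinate of any nonzero vector of $E_n$ lies in $I_n$. So the minor of $J_n$ on the rows $I_n$ is nonzero in that basis. By the Cauchy–Binet formula, there is $c>0$ such that eventually
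$$\det(J_n^\top AJ_n)\ge c\prod_{j\in I_n}\sigma_j .$$

Put $D_j=\lambda j-\sum_n\dim(E_n\cap W_j)$, which is positive for $j\geq1$. Summation by parts gives, along the sequence,
$$f(A)\ge\sum_{j<P}D_j\log\frac{\sigma_{j+1}}{\sigma_j}+\sigma_P-D_P\log\sigma_P-O(1).$$
The sum is nonnegative, and $f$ is bounded above along the sequence. Hence $\sigma_P$ stays in a compact subset of $(0,\infty)$, and all ratios $\sigma_{j+1}/\sigma_j$ are bounded. A subsequence therefore converges to a positive definite minimizer $A$.

At the minimizer,
$$\sum_nJ_n(J_n^\top AJ_n)^{-1}J_n^\top=\lambda A^{-1}-I .$$
Multiply by $A^{1/2}$ on both sides. The orthogonal projections onto the spaces $A^{1/2}E_n$ then sum to $\lambda I-A\preceq\lambda I$. ∎

## C Proof of Theorem 2

Let $Q_0=I$. By Lemma 1, we may assume
$$\sum_{i=0}^NQ_i\preceq\rho I,\qquad \rho=\Lambda+2\le 2N .$$
We write $(n)_j=n(n-1)\cdots(n-j+1)$.

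### C.1 A normalized batch vector

The batch vector $s$ has nonzero mean, which we absorb in an extra coordinate with index $0$. Regard $\mathbb R^N$ as the subspace of $\mathbb R^{N+1}$ where that coordinate vanishes, and let $\mathbf 1$ be the all-ones vector of $\mathbb R^N$. Put
$$p=K/N,\qquad \bar s=\sqrt\kappa\,(s-p\mathbf 1).$$
Let $p_j=(K)_j/(N)_j$ be the probability that $j$ given samples are all in the batch. Since $p_1-p_2=1/\kappa$ and $\bar s\perp\mathbf 1$, we have $\mathbb E\bar s=0$ and $\mathbb E\bar s\bar s^\top=\Pi_0$, the orthogonal projection onto $\mathbb R^N\cap\mathbf 1^\perp$.

Let $\mu=1/(K\sqrt\kappa)$, so that $N\mu^2=\frac{N-K}{K(N-1)}\le1$. Define
$$w=\sqrt{1-N\mu^2}\;e_0+\mu\mathbf 1,\qquad a=\bar s+w .$$
Here $w$ is a unit vector with $\Pi_0w=0$. Thus $\Pi:=\mathbb Eaa^\top=\Pi_0+ww^\top$ is an orthogonal projection.

Given $u\in\prod_nE_n$, put $\bar u=\sum_{n\ge1}u_n$ and $u_0=w_0\bar u/(N\mu)$. Let $\tilde u=(u_0,u_1,\dots,u_N)$, and let scalar matrices act on its block index. Then $\tilde u=\Pi_0u+w\otimes\bar u/(N\mu)$. Since $1/(N\mu)=p\sqrt\kappa$, we obtain
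$$\Pi\tilde u=\tilde u,\qquad \sum_{i=0}^Na_iu_i=\sqrt\kappa\sum_{n=1}^Ns[n]\,u_n. \tag{1}$$

### C.2 A variance bound

**Lemma 3.** *Let $0<\eta\le1$, $\theta=1+\eta+9\kappa/(\eta N)$ and $\beta=4\kappa/\eta$. Every symmetric $(N+1)\times(N+1)$ matrix $B$ satisfies*
$$\operatorname{Var}(a^\top Ba)\le2\theta\|B\|_F^2+\beta\sum_iB_{ii}^2 .$$

*Proof.* For distinct $i,j\ge1$, write
$$B_{ij}=R_{ij}+(b_i+b_j)+c,$$
where $\sum_ib_i=0$ and $R$ is symmetric with zero diagonal and zero row sums. This is an orthogonal decomposition of the off-diagonal array. In particular,
$$2(N-2)\|b\|^2=\sum_{i\ne j}(b_i+b_j)^2\le\|B\|_F^2 .$$

Put $f_i=B_{ii}-2b_i-c$ for $i\ge1$, and $q=\Pi_0Bw$. Since $s[i]\in\{0,1\}$, we have $\bar s_i^2=\gamma\bar s_i+\text{const}$, where $\gamma=\sqrt\kappa(1-2p)$. Using $\bar s\perp\mathbf 1$ and $R\mathbf 1=0$, we get
$$a^\top Ba=\kappa\,s^\top Rs+\langle2q+\gamma\Pi_0f,\bar s\rangle+\text{const}. \tag{2}$$
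The zero row sums give $\mathbb E[s^\top Rs]=0$ and $\mathbb E[s[i]\,s^\top Rs]=0$ for all $i$. So the two random terms in (2) are uncorrelated.

For the first term, sum $R_{ij}R_{i'j'}$ over the quadruples with exactly two, three and four distinct indices. The sums are $2\|R\|_F^2$, $-4\|R\|_F^2$ and $2\|R\|_F^2$, respectively. Therefore
$$\operatorname{Var}(\kappa s^\top Rs)=2\kappa^2(p_2-2p_3+p_4)\|R\|_F^2=2\kappa^2\frac{(K)_2(N-K)_2}{(N)_4}\|R\|_F^2 .$$
We have
$$\frac{(K-1)(N-K-1)}{K(N-K)}=1-\frac{N-1}{K(N-K)}\le\frac{(N-2)^2}{N^2}.$$
So this variance is at most $2\frac{(N-1)(N-2)}{N(N-3)}\|R\|_F^2\le2(1+2/N)\|R\|_F^2$.

The variance of the second term is
$$\|2q+\gamma\Pi_0f\|^2\le4(1+\eta)\|q\|^2+\frac{2\kappa}{\eta}\|\Pi_0f\|^2 ,$$
and
$$\|\Pi_0f\|^2\le2\sum_iB_{ii}^2+8\|b\|^2\le2\sum_iB_{ii}^2+\frac8N\|B\|_F^2 .$$

Finally, let $R'=qw^\top+wq^\top$. It is orthogonal to $R$, because $Rw=0$. Also $\langle B,R\rangle=\|R\|_F^2$ and $\langle B,R'\rangle=\|R'\|_F^2=2\|q\|^2$. Bessel's inequality gives $\|R\|_F^2+2\|q\|^2\le\|B\|_F^2$. Adding the two variances and using $2\le\kappa/\eta$ proves the lemma. ∎

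### C.3 Sums of products of projections

**Lemma 4.** *Fix a partition of $\{1,\dots,m\}$ into $b$ classes. The sum of $Q_{i_1}\cdots Q_{i_m}$ over all index sequences that are constant on each class has operator norm at most $\rho^b$.*

*Proof.* We build the sum by applying one operator per position, from right to left. Each class that has been started but not finished carries an auxiliary tensor factor $\mathbb R^{N+1}$, which stores its index.

- At the first position met in a class, apply $\sum_ie_i\otimes Q_i$. Its norm is at most $\sqrt\rho$.
- At an intermediate position, apply $\sum_ie_ie_i^\top\otimes Q_i$. Its norm is at most $1$.
- At the last position, apply $\sum_ie_i^\top\otimes Q_i$. Its norm is at most $\sqrt\rho$.
- For a class with one position, apply $\sum_iQ_i$ instead. Its norm is at most $\rho$.

Each operator acts as the identity on the other auxiliary factors. Their composition is the required sum. ∎

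### C.4 The second moment

For a scalar $(N+1)\times(N+1)$ matrix $X$, let $\mathcal B(X)$ be the block matrix $(X_{ij}Q_iQ_j)_{i,j}$. Let $a^t$ be the vector $a$ of round $t$, and put $X_t=\Pi-a^t(a^t)^\top$. These matrices are independent, symmetric and centered. For $1\le\ell<T$, define
$$Y=\frac1{(T)_\ell}\sum_{t_1,\dots,t_\ell\ \text{distinct}}\mathcal B(X_{t_1})\cdots\mathcal B(X_{t_\ell}).$$
Suppose $0\ne u\in\prod_nE_n$ and $M_Su=0$. By (1), $\mathcal B(X_t)\tilde u=\tilde u$ for all $t$, so $Y\tilde u=\tilde u$. Hence
$$\Pr[r(S)>0]\le\mathbb E\|Y\|_F^2 .$$

**Gaussian comparison.** The matrix $Y$ is affine in each $X_t$ separately. Given the other rounds, $\mathbb E\|Y\|_F^2$ is a constant plus a sum of variances of linear forms in $X_t$. By Lemma 3, it cannot decrease if we replace $X_t$ by an independent centered symmetric Gaussian matrix with
$$\mathbb EX_{ij}X_{i'j'}=\theta\,\delta_{ii'}\delta_{jj'}+\theta\,\delta_{ij'}\delta_{ji'}+\beta\,\mathbb 1[i=j=i'=j']. \tag{3}$$
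Make this replacement for every $t$, one at a time.

**Expansion.** Products that use different sets of rounds are orthogonal in expectation. Therefore
$$\mathbb E\|Y\|_F^2\le\frac1{(T)_\ell}\sum_\pi\sum_{i,j}\ \prod_{m=1}^\ell\mathbb E\big[X_{i_{\pi(m)-1}i_{\pi(m)}}X_{j_{m-1}j_m}\big]\ \operatorname{tr}\big(Q_{i_0}\cdots Q_{i_\ell}Q_{j_\ell}\cdots Q_{j_0}\big).$$
Here $\pi$ ranges over permutations of $\{1,\dots,\ell\}$. The walks $i=(i_0,\dots,i_\ell)$ and $j=(j_0,\dots,j_\ell)$ satisfy $i_0=j_0$ and $i_\ell=j_\ell$.

A *diagram* consists of $\pi$ and a choice of one of the three terms of (3) for each $m$. Call step $m$ forward, backward or collapsed accordingly. A diagram imposes equalities on the $2\ell+2$ indices, including the two endpoint equalities. Suppose it has $c$ collapsed steps and leaves $b$ classes of indices. By Lemma 4, its contribution to the sum is at most
$$P\,\theta^{\ell-c}\beta^c\rho^b .$$

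**Diagrams without collapsed steps.** Give step $m$ of the first walk two ends, $m^-$ and $m^+$, carrying the indices $i_{m-1}$ and $i_m$. Add points $0^+$ and $(\ell+1)^-$, carrying $i_0$ and $i_\ell$. The first walk matches $m^+$ with $(m+1)^-$ for $0\le m\le\ell$.

The second walk gives another perfect matching of these $2\ell+2$ points. It matches $0^+$ with the end where its first step enters, each exit with the next entry, and its last exit with $(\ell+1)^-$. This matching determines the diagram, and $b$ is the number of cycles in the union of the two matchings.

The sum of $\rho^{\#\text{cycles}}$ over *all* second matchings is $\rho(\rho+2)\cdots(\rho+2\ell)$. Indeed, a given point is matched either with its first partner, which closes a cycle, or with one of the $2\ell$ other points. Each choice leaves the same problem on two fewer points. So these diagrams satisfy $\sum\rho^b\le\rho(\rho+2\ell)^\ell$.

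**Diagrams with $c$ collapsed steps.** Contract the collapsed steps in both walks, and forget the equalities that they impose between the two walks. The result is a diagram of length $\ell-c$ with no collapsed steps and at least as many classes. Each such diagram arises in at most $\binom\ell c^2c!\le\binom\ell c\ell^c$ ways. Summing over $c$ gives
$$\Pr[r(S)>0]\le\frac{P\rho}{(T)_\ell}\sum_{c=0}^\ell\binom\ell c(\beta\ell)^c\big(\theta(\rho+2\ell)\big)^{\ell-c}\le2NP\left(\frac{\theta(\rho+2\ell)+\beta\ell}{T-\ell}\right)^{\ell}. \tag{4}$$

### C.5 Choice of parameters

Let $\eta=\varepsilon/3$, $L=\log(2NP/\delta)>2$ and $\ell=\lceil4L/\varepsilon\rceil\le4.5L/\varepsilon$. Since $\Lambda\le N$ and $\theta\le3\kappa/\eta$,
$$\theta(\rho+2\ell)+\beta\ell\le(1+\eta)\Lambda+\frac{9\kappa}\eta+\frac{12\kappa\ell}\eta+\frac{4\kappa\ell}\eta\le(1+\eta)\Lambda+\frac{25\kappa\ell}\eta .$$
The hypothesis gives
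$$T-\ell\ge(1+\varepsilon)\Lambda+\frac{100\kappa\ell}\varepsilon\ge(1+\eta)\Big((1+\eta)\Lambda+\frac{25\kappa\ell}\eta\Big).$$
So (4) is at most $2NP(1+\eta)^{-\ell}$. As $\log(1+\eta)\ge\varepsilon/4$, this is at most $\delta$. ∎

## D Proof of Theorem 3

### D.1 The null set

Fix $S$. Cover the regular datasets by countably many open sets $O_i$ of regular datasets, such that $F_S$ is an analytic submersion from $O_i$ onto an embedded analytic manifold $\mathcal Y_i$. Let $\mathcal E_{ij}$ be the set of points of $\mathcal Y_i\cap\mathcal Y_j$ that have no neighborhood in $\mathcal Y_i$ contained in $\mathcal Y_j$.

We claim that $\mathcal E_{ij}$ is null in $\mathcal Y_i$. Cover $\mathcal Y_j$ by countably many ambient open sets $U$, in each of which it is the zero set of an analytic map. On each connected component of $\mathcal Y_i\cap U$, this map vanishes either identically or on a null set. In the first case the component avoids $\mathcal E_{ij}$. This proves the claim.

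Let $\mathcal N$ consist of the nonregular datasets and the sets $O_i\cap F_S^{-1}(\mathcal E_{ij})$, over all $S,i,j$. It is null, because preimages of null sets under submersions are null.

### D.2 Proof of part (a)

The lower bound was proved in Appendix A. For the upper bound, we construct subspaces $E_n'\subseteq E_n$ of total codimension $\Phi(\lambda)$ whose index is at most $\lambda$.

The function $W\mapsto\sum_n\dim(E_n\cap W)-\lambda\dim W$ is integer-valued and supermodular on the lattice of subspaces. Its maximizers are therefore closed under intersection, and there is a least maximizer $W^*$.

If $\Phi(\lambda)>0$, some $E_n\cap W^*$ contains a nonzero vector. Replace this $E_n$ by a hyperplane of $E_n$ that avoids the vector. The value of every maximizer drops by one. All other values were at most $\Phi(\lambda)-1$ and do not increase. So the deficiency drops by one. Repeating this step gives the $E_n'$.

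By Theorem 2, $M_S$ is injective on $\prod_nE_n'$ with probability at least $1-\delta$. In that case $r(S)\le\Phi(\lambda)$. ∎

### D.3 Proof of part (b)

Replacing one $E_n$ by $\mathbb R^P$ raises the index by at most one. Apply Theorem 2 to each of these $N$ families with failure probability $\delta/N$. With probability at least $1-\delta$,
$$M_S\text{ is injective on }E_1\times\dots\times E_{n-1}\times\mathbb R^P\times E_{n+1}\times\dots\times E_N\quad\text{for every }n. \tag{5}$$
Fix such a schedule. Since $E(z)$ varies continuously on $\mathcal Z_0$, property (5) also holds at all datasets near $\mathcal D$.

**Matching the neighborhoods.** Let $\mathcal D'\notin\mathcal N$ have the same transcript, with $\mathcal D\in O_i$ and $\mathcal D'\in O_j$. The transcript lies in neither $\mathcal E_{ij}$ nor $\mathcal E_{ji}$, so $\mathcal Y_i$ and $\mathcal Y_j$ coincide near it. Compose $F_S$ with a local analytic section of $F_S|_{O_j}$ through $\mathcal D'$. This gives an analytic map $\Psi=(\Psi_1,\dots,\Psi_N)$ on a small connected neighborhood of $\mathcal D$, with
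$$\Psi(\mathcal D)=\mathcal D',\qquad F_S\circ\Psi=F_S .$$
For every dataset $\zeta$ in this neighborhood, $dF_S$ has the same image at $\zeta$ and at $\Psi(\zeta)$. Both images equal the tangent space of $\mathcal Y_i$ at $F_S(\zeta)$.

**Matching the tangent spaces.** Let $e\in E(\Psi_n(\zeta))$, and let $e^{(n)}$ be the tuple with $e$ in position $n$ and zeros elsewhere. Then $M_Se^{(n)}$ lies in the common image. So $M_Se^{(n)}=M_Su$ for some $u\in\prod_mE(\zeta_m)$. By (5) at $\zeta$, we get $e^{(n)}=u$. Hence
$$E(\Psi_n(\zeta))\subseteq E(\zeta_n). \tag{6}$$

**Matching the gradients.** By (6), the derivative of $G\circ\Psi-G$ at $\zeta$ takes values in $\prod_nE(\zeta_n)$. It is annihilated by $M_S$, because $F_S\circ\Psi=F_S$. By (5), it is zero. Thus $G\circ\Psi-G$ equals the constant
$$(c_1,\dots,c_N)=G(\mathcal D')-G(\mathcal D).$$

Varying only the $n$th sample gives an analytic map $\phi$ with $\phi(z_n)=z_n'$ and $g\circ\phi=g+c_n$. Differentiating shows $E(z_n)\subseteq E(z_n')$, and (6) gives equality. So $c_n$ is a period at $z_n$, and aperiodicity gives $c_n\in E_n$. Finally $M_S(c_1,\dots,c_N)=0$, so (5) forces every $c_n$ to be zero. ∎

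## E Proof of Lemma 2

**(a)** If the network computes $f(x)$, then $g(x,y)=J(x)^\top(f(x)-y)$ for a matrix $J(x)$. Hence
$$g\big(x,\;y+t(y-f(x))\big)=(1+t)\,g(x,y),$$
so $g(z)\in E(z)$ throughout $\mathcal Z_0$. Any period $g(\phi(z))-g(z)$ therefore lies in $E(\phi(z))+E(z)=E(z)$.

**(b)** Nondegeneracy is an open condition, so we may work in a neighborhood of $z$ on which it holds. Let $A$ be the layer's block of a period, and suppose $A\ne0$. Throughout a neighborhood of $z$, the matrix $\tilde hv^\top+A$ has rank at most one. So $A$ has rank one or two.

If $A$ has rank two, then $\tilde h$ lies in its column space at every point. If $A$ has rank one, then at every point either $\tilde h$ lies in its column space or $v$ lies in its row space. These are closed conditions, so one of them holds on a nonempty open set. On that set, either $h$ stays in an affine line or $v$ stays in a line through the origin. Both contradict nondegeneracy.

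**(c)** At almost every $x$ the activation pattern is locally constant. There, the first layer has
$$v=J^\top(\hat p(x)-e_y),$$
where $\hat p$ is the softmax output and $J$ is the locally constant Jacobian of the logits with respect to the layer's output. The rank assumption makes $J^\top$ injective and gives $\operatorname{rank}d\hat p=C-1\ge2$. Hence $v\ne0$ and $\operatorname{rank}dv\ge2$. Also $h=x$ has dimension at least $C$. So the first layer is nondegenerate.

By (b), $\phi(z)$ and $z$ have the same block $\tilde hv^\top$, and hence the same $v$ and $x$. Since $J^\top$ is injective, they also have the same label. So $\phi(z)=z$, and every period is zero. ∎

## F Proof of Theorem 4

**(a)** A linear map that is injective on each $E_n$ cannot decrease the index. Indeed, it does not increase $\dim W$, and it embeds $E_n\cap W$ in the intersection of the images.

The projection onto the layer's block is such a map. This is trivial if $g$ is that block. Otherwise, suppose that a perturbation $\dot x$ gives $\dot{\tilde h}v^\top+\tilde h\dot v^\top=0$. The last row gives $\dot v=0$. Then $\dot h=0$, and so $\dot x=0$.

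The projection of $E_n$ is contained in
$$\tilde h_n\otimes\mathbb R^{d_2}+\mathbb R^{d_1+1}\otimes v_n .$$
Fix $\eta>0$, and apply Lemma 1 separately to the lines $\mathbb R\tilde h_n$ and to the lines $\mathbb Rv_n$. In the new coordinates, the orthogonal projection onto the displayed space is at most $Q_{\tilde h_n}\otimes I+I\otimes Q_{v_n}$. These operators sum to at most $(\Lambda(\tilde h)+\Lambda(v)+2\eta)I$. Apply the converse part of Lemma 1 and let $\eta\to0$.

**(b)** Let $\Theta_1\in\mathbb R^{d_1\times d_2}$ be the weight matrix, and choose $\xi\ne0$ with $\Theta_1^\top\xi=0$. Adding $t\xi$ to this group of features leaves the layer's output unchanged. So it changes $g(z_n)$ only by adding $t\,\xi v_n^\top$ to the gradient of $\Theta_1$. Thus $\xi\otimes v_n\in E_n$. Taking $W=\xi\otimes W_0$ for subspaces $W_0\subseteq\mathbb R^{d_2}$ gives $\Lambda\ge\Lambda(v)$.

**(c)** Almost everywhere, $v=(f(x)-y)\,\omega$ with $\omega$ locally constant. As in (a), a perturbation that fixes the block to first order has $\dot v=0$ and $\dot x=0$. Then $\dot y=0$ as well. So the projection onto the block is injective on $E_n$.

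The direction of $v$ is locally constant, so the projection of $E_n$ lies in $\mathbb R^{d_1+1}\otimes v_n$. The argument of (a), with only the term $I\otimes Q_{v_n}$, gives $\Lambda\le\Lambda(v)$. Part (b) gives equality.

**(d)** Fix the server's coins and run it on $\mathcal D$. Let $\Theta_1^t$ and $v_n^t$ be the weights and backpropagated gradients in round $t$. Since $Td_2<d_1$, some $\xi\ne0$ satisfies $(\Theta_1^t)^\top\xi=0$ for all $t$. Since $Td_2<N$, some nonzero $c\in\mathbb R^N$ satisfies
$$\sum_ns^t[n]\,c_nv_n^t=0\qquad\text{for all }t .$$
For small $\tau$, add $\tau c_n\xi$ to the group of features in sample $n$. By the calculation in (b) and induction on $t$, the server makes the same requests and receives the same answers. ∎
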